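# The Value of Spying for Knightian Regret Minimizers

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the VCG mechanism, a player who knows his valuation gains nothing by seeing his opponents' bids. We ask whether this remains true for a *Knightian* player, who knows only a set of candidate valuations and minimizes his worst-case regret.

For combinatorial auctions of $m$ goods, we determine the largest factor by which spying can reduce this worst-case regret. It is

(a) exactly $1$, if the player uses pure strategies;

(b) at most $3$, if he may randomize and his candidate valuations are set-monotone, with $3$ approached as $m$ grows even by unit-demand valuations; and

(c) $\Theta(m)$, if he may randomize and his candidate valuations are unrestricted.

# 1 Introduction

Chiesa, Micali and Zhu [CMZ14] show that the VCG mechanism achieves nearly optimal social welfare when the players know their valuations only approximately and minimize regret. With exact valuations, the VCG has a second virtue: nobody has a reason to spy, because the same bid is optimal against all opposing bids. In this paper we determine how much of that virtue survives. To our knowledge, the question has not been considered before.

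The answer also tells us whether the VCG makes the best use of what a Knightian player knows. A spy can choose his bundle, so his regret equals the welfare loss of a planner who is told his candidate set and the other valuations. Comparing a sealed bid with a spy therefore compares the VCG with every allocation rule, for each candidate set separately.

The closest earlier results are those of Mastin, Jaillet and Chin [MJC14] on randomization in a single minimax-regret problem. They show that it can reduce regret by a factor of $k$ when there are $k$ scenarios, and by at most $2$ when costs lie in independent intervals. Their problem corresponds to one fixed profile of opposing bids. We show that, once the worst case is also taken over those bids, the factor is at most $3$ for *every* set of monotone valuations. Minimax regret in mechanism design was studied in [HB04], and mechanisms robust to leaked bids in [HPZ25].

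# 2 Model

## 2.1 Knightian Players and the VCG Mechanism

We use the model of [CMZ14], with $n\ge2$ players, $m$ goods, and quasi-linear utilities. A *valuation* is a function $\theta:2^{[m]}\to\mathbb R_{\ge0}$ with $\theta(\varnothing)=0$. It is *set-monotone* if $\theta(S)\le\theta(T)$ whenever $S\subseteq T$. It is *unit-demand* if $\theta(S)=\max_{b\in S}\theta(\{b\})$ for all nonempty $S$.

We fix a player $i$, who knows only that his valuation belongs to a nonempty bounded *candidate set* $K$. Taking the closure of $K$ changes none of the quantities below, so we assume that $K$ is compact. It is *$\delta$-approximate* if $|\theta(S)-\theta'(S)|\le\delta$ for all $\theta,\theta'\in K$ and all $S$.

Each player bids a valuation. The VCG chooses an allocation of maximum reported welfare, possibly leaving goods unassigned, and charges each player his externality. As in [CMZ14], ties favor smaller bundles: a player bidding $v$ receives $S$ only if $v(S)>v(S')$ for all $S'\subsetneq S$. Any measurable tie-breaking rule with this property will do.

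**Prices.** Given the opposing bids $v_{-i}$, let $W(U)$ be the largest reported welfare that the opponents can obtain from the goods in $U$, and set
$$p(S)=W([m])-W([m]\setminus S).$$
When $i$ bids $v$, he receives a bundle $S$ maximizing $v(S)-p(S)$ and pays $p(S)$.

The function $p$ belongs to the set $\mathcal P$ of set-monotone valuations. Conversely, every $p\in\mathcal P$ arises in this way: let one opponent bid $U\mapsto p([m])-p([m]\setminus U)$, and let the others bid zero.

A player who knows $p$ can obtain any bundle. For $S\neq\varnothing$ he bids $p(S)+1$ on $S$ and zero elsewhere, and for $\varnothing$ he bids zero everywhere. Hence his regret from receiving $S$ is
$$\ell(\theta,p,S)=\max_T\big(\theta(T)-p(T)\big)-\big(\theta(S)-p(S)\big).$$
This is also the welfare lost, relative to $(\theta,v_{-i})$, by giving $S$ to $i$ and dividing the other goods optimally.

## 2.2 Sealed and Informed Regret

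**Sealed regret.** The regret of a pure or mixed bid is the supremum, over $\theta\in K$ and $v_{-i}$, of the expected value of $\ell$. We write $R^{\mathsf{pure}}(K)$ and $R^{\mathsf{mix}}(K)$ for the infimum of this regret over pure and mixed bids, respectively. These are the quantities minimized in [CMZ14], whose Claim 3.1 shows that $R^{\mathsf{pure}}(K)\le\delta$ when $K$ is $\delta$-approximate.

**Informed regret.** A *spy* may choose his bid as a function of $v_{-i}$. He learns nothing more about $\theta$, and his regret is measured in the same way. Since he can select any bundle, or any lottery $q$ over bundles, his optimal regrets are
$$I^{\mathsf{pure}}(K)=\sup_{p\in\mathcal P}\min_S\max_{\theta\in K}\ell(\theta,p,S),\qquad I^{\mathsf{mix}}(K)=\sup_{p\in\mathcal P}\min_q\max_{\theta\in K}\mathbb E_{S\sim q}\,\ell(\theta,p,S).$$

A spy may ignore what he sees, so
$$I^{\mathsf{pure}}(K)\le R^{\mathsf{pure}}(K)\qquad\text{and}\qquad I^{\mathsf{mix}}(K)\le R^{\mathsf{mix}}(K)\le R^{\mathsf{pure}}(K).$$
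To bound $R^{\mathsf{mix}}(K)$ from below by $c$, it suffices to give a distribution over pairs $(\theta,p)$ against which every pure bid has expected regret at least $c$.

# 3 Results

## 3.1 Pure Strategies

Without randomization, spying does not improve the player's guarantee.

**Theorem 1.** *For every candidate set $K$, we have $R^{\mathsf{pure}}(K)=I^{\mathsf{pure}}(K)$. Moreover, there is a $u\in\mathcal P$ that is both a regret-minimizing pure bid and a worst-case price function for a pure spy.*

**Discussion.** Spying may still help against particular opposing bids, but it cannot help in the worst case.

Suppose that the opponents know their valuations and bid truthfully, and that $i$ submits a regret-minimizing pure bid. Then the welfare loss of the VCG, in the worst case over $\theta\in K$ and the opponents' valuations, is $I^{\mathsf{pure}}(K)$. No deterministic allocation rule does better, even if it is given $K$ and the opponents' valuations and is free of incentive constraints.

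The proof is a nonlinear eigenvector argument, of the kind used for Collatz–Wielandt formulas (see [GG04]).

**Proof.** Let $B=\max_{\theta\in K,\,S}\theta(S)$. For $u\in\mathcal P$, define
$$G_u(S)=\min_{\theta\in K}\Big[\theta(S)-\max_T\big(\theta(T)-u(T)\big)\Big],\qquad \Phi(u)(S)=\max_{S'\subseteq S}G_u(S')-G_u(\varnothing).$$
Note that $\max_{\theta}\ell(\theta,u,S)=u(S)-G_u(S)$.

Since $G_u(S)\le B+G_u(\varnothing)$, the continuous map $\Phi$ sends the compact convex set $\{u\in\mathcal P:u\le B\}$ into itself. By Brouwer's theorem, it has a fixed point $u$. With $\lambda=-G_u(\varnothing)$, this means that
$$u(S)=\lambda+\max_{S'\subseteq S}G_u(S')\qquad\text{for all }S.\tag{3.1}$$
In particular,
$$\max_{\theta\in K}\ell(\theta,u,S)\ge\lambda\qquad\text{for all }S,\tag{3.2}$$
and so $I^{\mathsf{pure}}(K)\ge\lambda$.

Now let the player bid $u$, and suppose that he receives $S$ at prices $p$. By the tie-breaking rule, $u(S)>u(S')$ for all $S'\subsetneq S$. The maximum in (3.1) is therefore attained at $S$ itself, so (3.2) is an equality for this $S$.

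Since $S$ maximizes $u-p$, we have $p(S)-p(T)\le u(S)-u(T)$ for every $T$. It follows that $\ell(\theta,p,S)\le\ell(\theta,u,S)\le\lambda$ for all $\theta\in K$. Hence $R^{\mathsf{pure}}(K)\le\lambda\le I^{\mathsf{pure}}(K)$, and the three are equal. ∎

## 3.2 Mixed Strategies and Set-Monotone Valuations

With randomization, spying does help. If the valuations are set-monotone, its value is bounded by a universal constant.

**Theorem 2.**

*(a) If every valuation in $K$ is set-monotone, then*
$$R^{\mathsf{mix}}(K)\le R^{\mathsf{pure}}(K)\le(3-2^{1-m})\,I^{\mathsf{mix}}(K).$$

*(b) For every $m$, there is a set $K$ of set-monotone valuations with $I^{\mathsf{mix}}(K)=1$ and $R^{\mathsf{pure}}(K)=3-2^{1-m}$.*

*(c) For all $\varepsilon,\delta>0$ and all sufficiently large $m$, there is a $\delta$-approximate set $K$ of unit-demand valuations with*
$$R^{\mathsf{mix}}(K)\ge(1-\varepsilon)\delta\qquad\text{and}\qquad I^{\mathsf{mix}}(K)\le(1+\varepsilon)\,\delta/3.$$

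**Discussion.** Part (a) cannot be proved one price function at a time. To see this, adapt an example of [MJC14]. Let a unit-demand player value every good at $1$, except for one unknown worthless good. Make single goods free and larger bundles expensive. At these prices, a pure choice has regret $1$ and a uniform choice has regret $1/m$.

For one Knightian player facing truthful opponents, part (a) says that the VCG with a regret-minimizing pure bid is within a factor of $3$ of every *randomized* allocation rule.

In part (c), randomizing alone is almost useless, because $R^{\mathsf{pure}}(K)\le\delta$. Spying alone is useless by Theorem 1. Yet together they remove about two thirds of the regret.

The construction behind (c) is locally a mixture of copies of the example in (b). The spy's regret depends only on this local structure, while the sealed regret detects a global obstruction. We borrow this strategy, and the device of randomly cutting edges in a graph of large girth, from Sherali–Adams integrality gaps [dlVK07, CMM09].

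**Proof.** Let $Y$ be a real function of two arguments, and let $\pi$ be a finitely supported distribution over pairs $(a,b)$. Define
$$Q_Y(\pi)=\tfrac12\,\mathbb E\big[Y(a,b)+Y(a',b')-Y(a,b')-Y(a',b)\big],$$
where $(a,b)$ and $(a',b')$ are independent draws from $\pi$. Adding to $Y$ a function of only one argument does not change $Q_Y$. We write $Q$ when the pairs are $(\theta,T)$ with $\theta\in K$, and $Y(\theta,T)=\theta(T)$.

Our first claim computes the spy's regret.

**Claim 3.1.** *If every valuation in $K$ is set-monotone, then*
$$I^{\mathsf{mix}}(K)=\sup_\mu\ \mathbb E_{\theta\sim\mu}\max_T\big(\theta(T)-\bar\theta(T)\big)=\sup_\pi Q(\pi),$$
*where $\mu$ ranges over finitely supported distributions on $K$, and $\bar\theta$ is the mean of $\mu$. In particular, for all $\theta,\theta'\in K$ and all $S,T$,*
$$\theta(T)-\theta(S)-\theta'(T)+\theta'(S)\le4I^{\mathsf{mix}}(K).\tag{3.3}$$

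*Proof of Claim 3.1.* Applying the minimax theorem for each $p$ gives
$$I^{\mathsf{mix}}(K)=\sup_\mu\sup_{p\in\mathcal P}\Big[\mathbb E\max_T\big(\theta(T)-p(T)\big)-\max_S\big(\bar\theta(S)-p(S)\big)\Big].$$
The bracket is at most $\mathbb E\max_T(\theta(T)-\bar\theta(T))$. Equality holds at $p=\bar\theta$, which lies in $\mathcal P$ by monotonicity. This proves the first identity.

If $\pi$ has first marginal $\mu$, then $Q(\pi)=\mathbb E_\pi[\theta(T)-\bar\theta(T)]$. Maximizing over $T$ for each $\theta$ proves the second identity. For (3.3), take $\pi$ uniform on $(\theta,T)$ and $(\theta',S)$. □

**Proof of part (a).** Take $u$ and $\lambda=R^{\mathsf{pure}}(K)$ from the proof of Theorem 1. By (3.2), for every $S$ there are $\theta_S\in K$ and a bundle $f(S)$ such that
$$\theta_S(f(S))-\theta_S(S)\ge\lambda+u(f(S))-u(S).$$
The map $f$ has a cycle, of some length $k\le2^m$. Let $S$ and $S'$ be independent and uniform on this cycle. Then $f(S)$ is uniform on it too, so averaging gives
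$$\lambda\le\mathbb E\big[\theta_S(f(S))-\theta_S(S')\big]+\mathbb E\big[\theta_S(S')-\theta_S(S)\big].$$
The first term equals $Q(\pi)$, where $\pi$ is the law of $(\theta_S,f(S))$. It is therefore at most $I^{\mathsf{mix}}(K)$. By symmetry, the second term equals
$$\tfrac12\,\mathbb E\big[\theta_S(S')-\theta_S(S)-\theta_{S'}(S')+\theta_{S'}(S)\big].$$
The bracket vanishes when $S=S'$, and is otherwise bounded by (3.3). So the second term is at most $2(1-1/k)I^{\mathsf{mix}}(K)$. Altogether, $\lambda\le(3-2/k)I^{\mathsf{mix}}(K)$, which proves (a).

Both remaining parts use the following function on a totally ordered set:
$$x(a,b)=\begin{cases}1&\text{if }b<a,\\-2&\text{if }b=a,\\-1&\text{if }b>a.\end{cases}$$

**Claim 3.2.** *$Q_x(\pi)\le1$ for every $\pi$.*

*Proof of Claim 3.2.* Let $\Delta=x(a,b)+x(a',b')-x(a,b')-x(a',b)$. We show that
$$\Delta\le2+\mathbf 1[a=b']+\mathbf 1[a'=b]-\mathbf 1[a=a']-\mathbf 1[b=b'].\tag{3.4}$$
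If $a=a'$ or $b=b'$, then $\Delta=0$ and (3.4) holds.

Otherwise, write $x(a,b)=2\cdot\mathbf 1[b<a]-\mathbf 1[a=b]-1$. If both $b<a$ and $b'<a'$, then $b'<a$ or $b<a'$. Hence
$$\mathbf 1[b<a]+\mathbf 1[b'<a']-\mathbf 1[b'<a]-\mathbf 1[b<a']\le1,$$
and (3.4) follows.

Let $\alpha$ and $\beta$ be the marginals of $\pi$. Taking expectations in (3.4) gives $2Q_x(\pi)\le2-\|\alpha-\beta\|_2^2\le2$. □

**Proof of part (b).** Let $N=2^m$, and list the bundles as $S_1=\varnothing,S_2,\dots,S_N$. Let $K=\{\theta_1,\dots,\theta_N\}$, where
$$\theta_a(S_b)=3|S_b|+x(a,b)-x(a,1).$$
These valuations are set-monotone because $x$ takes values in $[-2,1]$. Claims 3.1 and 3.2 give $I^{\mathsf{mix}}(K)\le1$.

Consider the prices $p(S_b)=3|S_b|-2(b-1)/N$, which lie in $\mathcal P$. Under $\theta_b$, the utility of $S_{b-1}$ exceeds that of $S_b$ by $3-2/N$. This also holds for $b=1$, if we set $S_0=S_N$. Thus $R^{\mathsf{pure}}(K)\ge I^{\mathsf{pure}}(K)\ge3-2/N$. By part (a), both bounds are equalities.

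**Proof of part (c).** By scaling, we may take $\delta=3$. Fix $\eta\in(0,1/2)$ and put $\rho=1-\eta$. Choose integers $k\ge1+1/\eta$ and $r\ge1$ with $\rho^r\le\eta$, and let $\gamma=2k^2r$.

We need a digraph of a known kind [BFJ+04]. We include the usual deletion argument.

**Claim 3.3.** *For all sufficiently large $m$, there is a loopless digraph $D$ on $[m]$ such that*

*(i) the underlying undirected multigraph has no cycle of length at most $\gamma$; and*

*(ii) every vertex set that induces no directed cycle has size at most $\eta m$.*

*Proof of Claim 3.3.* On $2m$ vertices, include each arc independently with probability $\alpha=m^{-1+1/(2\gamma)}$. The expected number of cycles forbidden by (i) is at most $\sum_{j=2}^{\gamma}(4m\alpha)^j=O(\sqrt m)$.

Let $s=\lceil\eta m\rceil$. The expected number of sequences of $s$ distinct vertices with no arc from an earlier to a later vertex is at most $(2m)^s(1-\alpha)^{\binom s2}$, which tends to $0$.

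So some outcome has no such sequence and at most $m$ short cycles. Delete $m$ vertices, including one from each short cycle. □

We now build an undirected graph $\Gamma$. Its nodes are the goods $b\in[m]$, one *type* $t_j$ for each $j\in[m]$, and an isolated node $\varnothing$. It has two kinds of edges:

- a *sloped* edge between $t_j$ and $j$, along which the good lies one unit below the type; and
- a *flat* edge between $t_j$ and $b$, for each arc $j\to b$ of $D$.

The sloped edges form a matching, and contracting them recovers $D$ (apart from the isolated node). Hence $\Gamma$ has no cycle of length at most $\gamma$.

Let $t$ be a type and $b\in[m]\cup\{\varnothing\}$. If their distance $d$ in $\Gamma$ is at most $r$, then the shortest path from $t$ to $b$ is unique. Let $h$ be the net ascent along it, and put $X(t,b)=\rho^d\,x(0,h)$. Otherwise put $X(t,b)=0$. In particular,
$$X(t_j,j)=\rho,\qquad X(t_j,b)=-2\rho\ \text{ if }j\to b,\qquad X(t_j,\varnothing)=0.$$
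Let $K$ consist of the unit-demand valuations $\theta_1,\dots,\theta_m$ given by $\theta_j(\{b\})=2+X(t_j,b)$. All values lie in $[0,3]$, so $K$ is $3$-approximate.

**Claim 3.4.** $I^{\mathsf{mix}}(K)\le(1+4\eta)(1+\eta)$.

*Proof of Claim 3.4.* If $b$ is a favorite good of $\theta$ in $T$, then $\theta(T)-\bar\theta(T)\le\theta(\{b\})-\bar\theta(\{b\})$. So in Claim 3.1 only singletons and $\varnothing$ matter. It therefore suffices to bound $Q_X(\pi)$ for distributions $\pi$ over pairs $(t,b)$.

Suppose first that $\pi$ is supported on at most $k$ pairs. Let $F$ be the subgraph of $\Gamma$ consisting of the nodes in these pairs, together with all shortest paths of length at most $r$ from one of their types to one of their goods. Since $F$ has at most $k^2r\le\gamma$ edges, it is a forest. Its nodes can thus be given integer heights consistent with all of its edges.

Keep each edge of $F$ independently with probability $\rho$, and rank the resulting components uniformly at random. Map each node $y$ to
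$$\varphi(y)=(\text{rank of the component of }y,\ \text{height of }y),$$
and order these pairs lexicographically.

Consider a type $t$ and a node $b\in[m]\cup\{\varnothing\}$ that occur in the support of $\pi$, not necessarily in the same pair. Conditioned on their lying in different components, $x(\varphi(t),\varphi(b))$ has mean zero. There are two cases.

- If their distance in $\Gamma$ is $d\le r$, they stay connected with probability $\rho^d$. Hence $\mathbb E\,x(\varphi(t),\varphi(b))=X(t,b)$.
- Otherwise, they end up connected with probability at most $\rho^r\le\eta$. Hence $|\mathbb E\,x(\varphi(t),\varphi(b))|\le2\eta$, while $X(t,b)=0$.

Applying Claim 3.2 to the image of $\pi$ under each $\varphi$, and averaging, gives $Q_X(\pi)\le1+4\eta$.

For a general $\pi$, let $\hat\pi$ be the empirical distribution of $k$ independent samples. The bracket defining $Q_X$ vanishes when its two pairs coincide, so $\mathbb E\,Q_X(\hat\pi)=(1-1/k)Q_X(\pi)$. Thus $Q_X(\pi)\le(1+4\eta)k/(k-1)\le(1+4\eta)(1+\eta)$. □

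**Claim 3.5.** $R^{\mathsf{mix}}(K)\ge(1-\eta)(3-4\eta)$.

*Proof of Claim 3.5.* Independently draw $j$ uniformly from $[m]$ and $z_1,\dots,z_m$ uniformly from $[0,\eta]$. Let the valuation be $\theta_j$. Set $p(\{b\})=z_b$ if $b=j$ or $j\to b$, and give every other nonempty bundle the price $3$. Then $p\in\mathcal P$.

The bundle $\{j\}$ has utility at least $2+\rho-\eta$, and every other bundle has utility at most $2-2\rho$. So the regret is at least $3-4\eta$ unless the player receives $\{j\}$.

Fix a pure bid $v$. Almost surely, the numbers $v(\{b\})-z_b$ are distinct. Given such $z$, let $J$ be the set of $j$ for which the player receives $\{j\}$. These numbers strictly decrease along every arc leaving a vertex of $J$, so $J$ induces no directed cycle. By Claim 3.3, $|J|\le\eta m$, and the claim follows. □

Taking $\eta$ sufficiently small proves (c), and completes the proof of Theorem 2. ∎

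## 3.3 Mixed Strategies and Unrestricted Valuations

Without monotonicity, the value of spying grows linearly in the number of goods.

**Theorem 3.**

*(a) For every candidate set $K$, we have $R^{\mathsf{mix}}(K)\le R^{\mathsf{pure}}(K)\le(2m+6)\,I^{\mathsf{mix}}(K)$.*

*(b) For every $m>32$, there is a finite candidate set $K$ with $I^{\mathsf{mix}}(K)\le8$ and $R^{\mathsf{mix}}(K)\ge(m-32)/64$.*

**Discussion.** We have not optimized the constants. The mechanism behind (b) is as follows. Each bundle has a *key*, which is a good outside it. A bundle is risky when its key is expensive. A spy can check the price of the key, but a sealed bid cannot: raising the price of a good that the player does not buy never changes what he buys.

**Proof of part (a).** Write $V=I^{\mathsf{mix}}(K)$, and let $\hat\theta(S)=\max_{S'\subseteq S}\theta(S')$. Prices are monotone, so $\max_T(\hat\theta(T)-p(T))=\max_T(\theta(T)-p(T))$. Consequently,
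$$\ell(\theta,p,S)=\ell(\hat\theta,p,S)+\hat\theta(S)-\theta(S).\tag{3.5}$$
It follows that the set $\hat K=\{\hat\theta:\theta\in K\}$ of set-monotone valuations satisfies $I^{\mathsf{mix}}(\hat K)\le V$. Fix $\theta_0\in K$. Applying (3.3) to $\hat K$ gives
$$\ell(\hat\theta,p,S)\le\ell(\hat\theta_0,p,S)+4V\qquad\text{for all }\theta\in K.\tag{3.6}$$

Call a bundle $U$ *reliable* if $\hat\theta(U)-\theta(U)\le2V$ for all $\theta\in K$. The empty bundle is reliable.

**Claim 3.6.** *If $U$ is not reliable, then some $U'\subsetneq U$ satisfies $\hat\theta_0(U')\ge\hat\theta_0(U)-2V$.*

*Proof of Claim 3.6.* Give the subsets of $U$ price $0$, and all other bundles price $B=\max_{\theta\in K,\,S}\theta(S)$. The spy has a lottery $q$ with expected regret at most $V$ under every $\theta\in K$. Bundles not contained in $U$ are no better than $\varnothing$, so we may assume that $q$ is supported on subsets of $U$.

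The regret of $S\subseteq U$ is $\hat\theta(U)-\theta(S)$. Since $U$ is not reliable, $q(U)<1/2$. The proper subsets of $U$ thus carry more than half of the probability, and one of them has regret at most $2V$ under $\theta_0$. □

Given any $p$, start from a bundle maximizing $\hat\theta_0-p$. Apply Claim 3.6 repeatedly until a reliable bundle $S$ is reached. This takes at most $m$ steps, and the price never increases. Hence $\ell(\hat\theta_0,p,S)\le2mV$.

By (3.5), (3.6) and reliability, $\ell(\theta,p,S)\le(2m+6)V$ for all $\theta\in K$. So $I^{\mathsf{pure}}(K)\le(2m+6)V$, and Theorem 1 gives (a).

**Proof of part (b).** Identify the goods with $\mathbb Z_m$. Define the key of a bundle, and an auxiliary valuation, by
$$\kappa(S)=\sum_{g\in S}g\in\mathbb Z_m,\qquad w(S)=\big(|S|-3m/4\big)^+.$$
Let $K=\{\theta_T:T\subseteq\mathbb Z_m\}$, where
$$\theta_T(S)=\begin{cases}0&\text{if }S\subseteq T\text{ and }\kappa(S)\notin T\setminus S,\\ w(S)&\text{otherwise.}\end{cases}$$

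**Claim 3.7.** *For every $U$ with $w(U)>0$, there is a lottery over subsets $S\subset U$ of size $|U|-2$ such that, for every $T$, we have $\Pr[\theta_T(S)\ne w(S)]\le24/m$. This probability is $0$ if $U\subseteq T$.*

*Proof of Claim 3.7.* Let $j_g=\kappa(U)-2g$, and let $C=\{g\in U:j_g\in U\setminus\{g\}\}$. Fewer than $m/4$ goods $g$ lie outside $U$. The map $g\mapsto j_g$ is at most two-to-one, so fewer than $m/2$ goods have $j_g\notin U$. At most three have $j_g=g$. Thus $|C|>m/4-3\ge m/8$.

Draw $g$ uniformly from $C$ and let $S=U\setminus\{g,j_g\}$. Then $\kappa(S)=g\in U\setminus S$. If $U\subseteq T$, it follows that $\theta_T(S)=w(S)$.

Otherwise, pick $y\in U\setminus T$. The inclusion $S\subseteq T$ requires $y\in\{g,j_g\}$. This holds for at most three values of $g$, and hence with probability at most $24/m$. □

*The spy.* Given $p$, he finds a bundle $U$ maximizing $w-p$. Since $\theta_T\le w$, no bundle has utility above $w(U)-p(U)$.

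If $w(U)=0$, he takes $\varnothing$ and has no regret. Otherwise he uses the lottery of Claim 3.7. He pays at most $p(U)$, and his expected value is at least
$$w(U)-2-\frac{24}{m}\cdot\frac m4=w(U)-8.$$
Hence $I^{\mathsf{mix}}(K)\le8$.

*The sealed bidder.* Put each good in $T$ independently with probability $7/8$. Independently draw each $z_g$ uniformly from $[0,1/m]$. Let the valuation be $\theta_T$, and let the prices be
$$p_T(S)=\sum_{g\in S}z_g+m\,|S\setminus T|.$$
Fix a pure bid $v$. Almost surely, $v-p_T$ has a unique maximizer $S(T)$ for every $T$. Condition on such a $z$, and let $\Lambda$ be the expected regret over $T$.

Call $T$ *good* if $S(T)\subseteq T$ and $\kappa(S(T))\in T\setminus S(T)$, and *bad* otherwise. At a bad $T$, the player's utility is at most $0$. The best available utility is at least $(w(T)-3)^+$, by Claim 3.7 with $U=T$ or by taking $\varnothing$. With $f(T)=(w(T)-4)^+$, we obtain
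$$\Lambda\ge\mathbb E\big[f(T)\,\mathbf 1[T\text{ bad}]\big].\tag{3.7}$$

For a good $T$, let $T^-=T\setminus\{\kappa(S(T))\}$. Passing from $p_T$ to $p_{T^-}$ lowers no price and leaves the price of $S(T)$ unchanged. So $S(T^-)=S(T)$, and $T^-$ is bad.

The map $T\mapsto T^-$ is injective, because $T=T^-\cup\{\kappa(S(T^-))\}$. Moreover, $T^-$ has one seventh of the probability of $T$, and the regret at $T^-$ is at least $(w(T^-)-3)^+\ge f(T)$. Therefore
$$7\Lambda\ge\mathbb E\big[f(T)\,\mathbf 1[T\text{ good}]\big].\tag{3.8}$$

Adding (3.7) and (3.8) gives $8\Lambda\ge\mathbb Ef(T)\ge7m/8-3m/4-4$. Thus $R^{\mathsf{mix}}(K)\ge(m-32)/64$, which completes the proof of Theorem 3. ∎

## 3.4 Additive Valuations

The extremal examples above are specially designed. Our last result shows that spying also helps an additive player who knows an interval for the value of each good.

**Theorem 4.** *Let $m\ge2$, and let $K$ be the $\delta$-approximate set of all additive valuations that give each good a value in $[\delta,\delta+\delta/m]$. Then $I^{\mathsf{mix}}(K)=\delta/4$, while*
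$$\frac\delta2\Big(1-\sqrt{\frac{\ln m}{m}}\Big)\Big(1-\frac1{\sqrt m}\Big)\le R^{\mathsf{mix}}(K)\le R^{\mathsf{pure}}(K)\le\frac\delta2.$$

**Discussion.** With a single good whose value lies in an interval of length $\omega$, a uniformly random bid in that interval has regret $\omega/4$. By Claim 3.1, a spy does no better. Theorem 4 shows that, with many goods and unrestricted opposing bids, the spy keeps this advantage of randomization while the sealed bidder loses almost all of it.

**Proof.** Let $\omega=\delta/m$. Claim 3.1 gives
$$I^{\mathsf{mix}}(K)=\sup_\mu\sum_g\mathbb E\big(\theta(\{g\})-\bar\theta(\{g\})\big)^+.$$
Each term is at most half a standard deviation, and hence at most $\omega/4$. Equality holds when $\mu$ is uniform on the lowest and the highest valuation. So $I^{\mathsf{mix}}(K)=\delta/4$.

Suppose that the player bids the additive valuation given by the midpoints. If he receives $S$ when $T$ is best, his regret is at most $|S\triangle T|\,\omega/2\le\delta/2$.

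For the lower bound, draw $T\subseteq[m]$ uniformly. Let $\theta_T$ give value $\delta+\omega$ to the goods in $T$, and $\delta$ to the others. Put $c=\frac\delta2\big(1-\sqrt{\ln m/m}\big)$ and
$$p_T(S)=\theta_T(S)+c\,\mathbf 1[S\ne T]-c\,\mathbf 1[T\ne\varnothing].$$
Every good is worth at least $\delta\ge c$, so $p_T\in\mathcal P$. The regret is $c$ unless the player receives $T$.

Fix a pure bid $v$, and define $F(T)=\max_S(v(S)-\theta_T(S))$. If the player receives $T$, then
$$F(T)\le v(T)-\theta_T(T)+c\le F(\overline T)-\omega|T|+c,$$
where $\overline T=[m]\setminus T$. That is, $Z(T)\le c$, where $Z(T)=F(T)-F(\overline T)+\omega|T|$.

Since $T$ and $\overline T$ have the same law, $\mathbb EZ=\delta/2$. Adding a good to $T$ changes each of $F(T)$ and $-F(\overline T)$ by an amount in $[-\omega,0]$, and raises $\omega|T|$ by $\omega$. So it changes $Z$ by at most $\omega$ in absolute value.

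The bounded-differences inequality [McD89] states that such a function of $m$ independent variables satisfies $\Pr[Z\le\mathbb EZ-t]\le\exp(-2t^2/(m\omega^2))$ for all $t\ge0$. With $t=\delta/2-c$, this probability is at most $1/\sqrt m$. The expected regret is therefore at least $c\,(1-1/\sqrt m)$. ∎
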